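# A Sharp Mixing Threshold for the Swap Chain in the Balanced Stochastic Block Model with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the balanced binary stochastic block model (SBM) with $\gamma\log n$ samples per node, exact recovery is governed by a Chernoff information $I_+$. This paper asks when the communities can be found by Metropolis swaps alone. We prove a second sharp threshold, governed by the symmetrized Kullback–Leibler divergence. The swap chain on the posterior mixes in polynomial time if $\gamma[D(P_0\|P_1)+D(P_1\|P_0)]>(a-b)\log(a/b)$, and needs exponential time if the inequality is reversed. This holds whether or not exact recovery is possible. From an uninformed start, the chain achieves exact recovery whenever $I_+>1$, using order $n^2$ proposals, with a limit law free of all model parameters. Finally, the balanced constraint, which does not affect the recovery threshold, can move the mixing threshold in either direction.**

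## I. Introduction

The binary symmetric SBM hides two communities in a random graph on $n$ nodes. When the edge probabilities are $a\frac{\log n}{n}$ inside the communities and $b\frac{\log n}{n}$ across them, exact recovery has a sharp threshold at $\sqrt a-\sqrt b=\sqrt2$ [1], [2].

Data observed at the nodes lower this threshold [3], [4], and spectral methods can use such data optimally [5]. Sima, Zhao, and Huang [6] considered communities of equal size, where each node carries $\gamma\log n$ samples from $P_0$ or $P_1$ according to its community. They showed that the threshold is $I_+=1$, as it is without the balanced constraint, and attained it by semidefinite programming. Their converse exhibits two nodes whose labels can be swapped to increase the likelihood.

This suggests two questions. How many samples are needed for swaps alone to find the communities from every initial labeling? Is the balanced constraint as irrelevant to such local algorithms as it is to the recovery threshold?

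Metropolis and hill-climbing algorithms for planted bisection were analyzed in [7], [8] for much denser graphs. For SBM posteriors, [9] proved rapid mixing from a sufficiently accurate initial labeling, and [10] obtained weak recovery guarantees for Glauber dynamics that do not require mixing. The closest results concern $\mathbb Z_2$ synchronization. The work of [11] shows that strong enough side information makes Glauber dynamics mix in polynomial time. The work of [12] proves rapid mixing within a phase at large signal-to-noise ratio, given enough initial overlap. Both give sufficient conditions. To our knowledge, no sharp side information threshold for mixing was known for an SBM posterior.

This paper has three results. First, we locate the critical initial overlap that separates polynomial from exponential convergence of the swap chain, which gives the mixing threshold. Second, we determine how fast the errors disappear, and find the exact convergence profile when $I_+>1$. Third, we derive the mixing threshold without the balanced constraint and show that neither mixing condition implies the other.

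Two earlier ideas are used. Entropy dissipation as a tool for chains that have not yet mixed comes from [10]. Our path argument uses the complementary encoding of [13] and a simple form of the balanced, almost uniform orderings of [14].

Section II gives the model and the properties of a typical instance. Section III proves the mixing threshold, and Section IV treats exact recovery. Section V removes the balanced constraint. Section VI gives numerical examples, and Section VII concludes.

## II. Preliminaries

Let $n$ be even and $\mathcal Y=\{y\in\{\pm1\}^n:\sum_iy_i=0\}$. The labeling $Y$ is uniform on $\mathcal Y$, with communities $V_\pm=\{i:Y_i=\pm1\}$. Given $Y$, edges appear independently, with probability $p=a\frac{\log n}n$ inside the communities and $q=b\frac{\log n}n$ across them. The adjacency matrix is $A$. Independently, node $i$ receives $m=\lceil\gamma\log n\rceil$ i.i.d. samples $X^i_j$, from $P_0$ if $i\in V_+$ and from $P_1$ otherwise.

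The parameters $a>b>0$, $\gamma>0$ and $P_0\ne P_1$ are fixed and known, and $P_0,P_1$ are positive on a common finite alphabet. "With high probability" (w.h.p.) refers to the instance $(Y,A,X)$.

Put $\beta=\log\frac{p(1-q)}{q(1-p)}$ and $\ell_i=\sum_j\log\frac{P_0(X^i_j)}{P_1(X^i_j)}$. The posterior on $\mathcal Y$ is

$$\pi(y)\propto\exp\Big(\frac\beta2\sum_{i<j}A_{ij}y_iy_j+\frac12\sum_i\ell_iy_i\Big).\tag{1}$$

**Definition 1** (Swap Chain)**.** *Each of the $n^2/4$ pairs of nodes with opposite current labels is proposed at rate 1. The swap $y\to y'$ is accepted with probability $R(y,y')=\min\{1,\pi(y')/\pi(y)\}$. Let $\Delta(y_0,t)$ be the total variation distance between $\pi$ and the law of the state $y_t$ started from $y_0$. The mixing time $t_{\rm mix}$ is the least $t$ with $\max_{y_0}\Delta(y_0,t)\le1/4$.*

One unit of time thus corresponds to $n^2/4$ proposals on average. The recovery threshold of [6] is expressed through $I_+=\max_{s\in[0,1]}\psi(s)$, where

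$$\psi(s)=\frac{a+b-a^{1-s}b^s-a^sb^{1-s}}2-\gamma\log\sum_xP_0(x)^{1-s}P_1(x)^s.$$

We also define

$$d_+=\gamma D(P_0\|P_1),\quad d_-=\gamma D(P_1\|P_0),\quad J=(a-b)\log\frac ab,\quad \tau=\frac{d_++d_-}{J},$$

and $\bar c_\pm=d_\pm+J/2$.

The *errors* of $y\in\mathcal Y$ are the nodes in $S(y)=\{i:y_i\ne Y_i\}$. Both communities contain the same number $k=k(y)$ of errors. The *overlap* is $\omega(y)=y^TY/n=1-4k/n$. A swap removes two errors, creates two errors, or moves one error within a community. Exactly $k^2$ swaps are of the first kind.

The cost of an error at $i$ is $c_i(y)=Y_i(\ell_i+\beta(Ay)_i)$, and we write $c_i=c_i(Y)$. Let $E(i,U)$ be the number of neighbors of $i$ in a set $U$. Then

$$|c_i(y)-c_i|\le2\beta E(i,S(y)).\tag{2}$$

If $y'$ is obtained from $y$ by swapping $i$ and $j$, then (1) gives

$$\log\frac{\pi(y')}{\pi(y)}=-Y_iy_ic_i(y)-Y_jy_jc_j(y)-2\beta A_{ij}.\tag{3}$$

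We call this quantity the *gain* of the move.

**Lemma 1.** *Each of the following holds w.h.p.*

*(a) All degrees and all $|c_i(y)|$ are $O(\log n)$.*

*(b) Uniformly in $y\in\mathcal Y$, all but $o(n)$ nodes satisfy*
$$c_i(y)=\big(d_{Y_i}+\tfrac12J\omega(y)+o(1)\big)\log n.\tag{4}$$
*These nodes are called typical for $y$.*

*(c) Fix $\zeta>0$. For every $U$ with $|U|\le\zeta n/(2a)$, only $O(|U|/\log n)$ nodes have $E(i,U)\ge\zeta\log n$.*

*(d) $\Lambda:=\sum_i\min\{1,e^{-c_i}\}\le n^{1-I_++o(1)}$.*

*(e) Fix $\delta>0$ and a radius $r$, and call $i$ weak if $c_i<(\bar c_{Y_i}-\delta)\log n$. Every graph ball $B(i,r)$ contains at most $L_0$ weak nodes, where the integer $L_0=L_0(\delta)$ does not depend on $r$.*

*(f) Fix $\xi\in(0,1)$. If $\delta>0$ is small enough, there are sets $T_\pm\subset V_\pm$ of size $\lceil n^{1-\xi}\rceil$ on which $c_i\le(\bar c_\pm-4\delta)\log n$.*

*(g) $\mathbb E_\pi k=o(n)$.*

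*Proof.* In (a)–(f) we condition on $Y$. Part (a) follows from the Chernoff bound and the finiteness of the alphabet.

By [15, Theorem 5.2], a graph with independent edges of probability $O(\frac{\log n}n)$ satisfies $\|A-\mathbb EA\|=O(\sqrt{\log n})$ w.h.p. Hence, for every $y$, only $O(n/\sqrt{\log n})$ entries of $(A-\mathbb EA)y$ exceed $\log^{3/4}n$ in absolute value. By the Chebyshev and Markov inequalities, $|Y_i\ell_i-d_{Y_i}\log n|\le\log^{3/4}n$ for all but $o(n)$ nodes. Since
$$\mathbb EA=\tfrac{p+q}2\mathbf 1\mathbf 1^T+\tfrac{p-q}2YY^T-pI,$$
part (b) follows.

In (c), the entries of $(\mathbb EA)\mathbf 1_U$ are at most $\frac\zeta2\log n$, while $\|(A-\mathbb EA)\mathbf 1_U\|^2=O(|U|\log n)$. This gives the claim.

For (d), a direct computation gives $\mathbb Ee^{-sc_i}=n^{-\psi(s)+o(1)}$ on $V_+$ and $n^{-\psi(1-s)+o(1)}$ on $V_-$. Use $\min\{1,e^{-c}\}\le e^{-sc}$ with the best $s\in[0,1]$ in each community, and apply Markov's inequality.

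For (e), any $L_0$ weak nodes in a ball lie in a tree with at most $rL_0+1$ nodes. The expected number of such trees with $L_0$ distinguished nodes is $n(\log n)^{O(1)}$. Delete from each distinguished cost the $O(1)$ contribution of edges inside the node set of the tree. The remainders are independent of each other and of the tree edges. Since $\psi'(0)=\bar c_+$ and $\psi'(1)=-\bar c_-$, the Chernoff bound shows that each remainder is below $(\bar c_{Y_i}-\delta)\log n+O(1)$ with probability at most $n^{-c}$ for large $n$. Here $c=c(\delta)>0$. Take $L_0>2/c$.

For (f), the proof of (b) gives at least $n/4$ nodes in each community with $\beta Y_i(AY)_i\le(J/2+\delta)\log n$. The log-likelihood ratio of one sample is not constant, so its Cramér rate function is continuous at its mean. For small $\delta$, each of these nodes therefore has $Y_i\ell_i\le(d_{Y_i}-5\delta)\log n$ with probability at least $n^{-\xi/2}$, independently. Binomial concentration proves (f).

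For (g), a posterior sample $y$ has the same joint law with the data as $Y$ has. The vector $(\operatorname{sign}\ell_i)_i$ differs from $Y$ in $o(n)$ places on average, hence also from $y$. The triangle and Markov inequalities finish the proof. □

From now on we fix an instance with these properties, and probabilities refer to the chain.

**Lemma 2.** *Let $\phi$ be an integer function of the state that changes by at most 1 per move. Suppose that, uniformly over states with $\phi$ in an interval of length $\Omega(n)$, the rate of increase of $\phi$ is $o(1)$ times its rate of decrease. If $\phi$ starts at or below the lower end, it passes the upper end before time $e^n$ with probability at most $e^{-n}$.*

*Proof.* Let the ratio of the rates be at most $1/\lambda$, where $\lambda\to\infty$. Then $\lambda^\phi$ is a supermartingale inside the interval. Each entry from below therefore crosses it with probability $\lambda^{-\Omega(n)}$. The expected number of entries is at most $1+n^2e^n$. □

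## III. Sharp Threshold for the Swap Chain

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C$ such that w.h.p., uniformly in $y_0$:*

*(a) if $\omega(y_0)\ge-\tau+\epsilon$, then $\Delta(y_0,n^C)=o(1)$;*

*(b) if $\omega(y_0)\le-\tau-\epsilon$, then $\Delta(y_0,e^n)=1-o(1)$.*

*In particular, $t_{\rm mix}$ is polynomial in $n$ if*
$$\gamma\big[D(P_0\|P_1)+D(P_1\|P_0)\big]>(a-b)\log\frac ab,\tag{5}$$
*and $t_{\rm mix}\ge e^n$ if the reverse strict inequality holds.*

**Remark 1.** *No condition on $I_+$ is needed. A balanced start chosen independently of the instance has overlap $o(1)$, so from it the chain samples the posterior in polynomial time for every $\gamma>0$. A more informative graph makes (5) harder to satisfy, because the graph supports $-Y$ as strongly as $Y$.*

### A. Proof of Theorem 1(b)

By (3) and (4), removing two typical errors has gain $J(\tau+\omega(y)+o(1))\log n$. Creating errors at two typical nodes has gain $-J(\tau+\omega(y)+o(1))\log n$. Only $o(n^2)$ swaps involve a node that is not typical.

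Consider a fixed closed interval of overlaps in $(-1,1)$ that avoids $-\tau$. On it, the overlap moves away from $-\tau$ at rate $\Omega(n^2)$ and toward $-\tau$ at rate $o(n^2)$. Lemma 2 therefore applies with $\phi=\pm k$.

Taking the interval $[-\tau-\frac{2\epsilon}3,-\tau-\frac\epsilon3]$ shows that, from a start as in (b), the overlap is still negative at time $e^n$ with probability $1-o(1)$. By Lemma 1(g), $\pi(\omega<0)=o(1)$. This proves (b). □

The same observation confines the chain in case (a). If $\tau>1$, let $\mathcal B=\mathcal Y$. Otherwise we may assume $\epsilon<\tau$. We then let $\mathcal B=\{\omega\ge-\tau+\epsilon/3\}$ and use the interval $[-\tau+\frac\epsilon2,-\tau+\epsilon]$.

Except with probability $e^{-n}$, the chain agrees until time $e^n$ with the *restricted chain*, which rejects moves out of $\mathcal B$. The restricted chain is irreducible and reversible for $\bar\pi=\pi(\cdot\mid\mathcal B)$. Moreover, $\pi(\mathcal B)=1-o(1)$, and $\tau+\omega$ is at least a positive constant on $\mathcal B$.

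### B. A Descent Lemma

When there are few errors, $k$ need not drift downward, since a badly placed set of errors can make new errors profitable. We avoid this difficulty by marking some moves and comparing them only with their own reversals.

Given a set of marked moves, all with positive gain, let $\alpha(y)$ be the number of marked moves out of $y$. Each has rate 1. Let $\alpha^*(y')$ be the sum of $R(y',y)$ over the marked moves $y\to y'$.

**Lemma 3.** *Fix $\epsilon'>0$ and let $\kappa=n^{1-I_++\epsilon'}$. There are a constant $\eta>0$ and a set of marked swaps in $\mathcal B$, each removing two errors, such that*
$$\alpha\ge\tfrac14k^2\,\mathbf 1\{k>\kappa\},\qquad\alpha^*\le n^{-2\eta}(k+1)^2\quad\text{on }\mathcal B.\tag{6}$$

*Proof.* Choose a constant $\zeta>0$ with $2\beta\zeta\le\epsilon'/5$. We mark moves only out of states with $k>\kappa$.

Suppose first that $k\le\zeta n/(4a)$. Call an error $i$ good if $c_i\ge\frac{\epsilon'}2\log n$ and $E(i,S(y))<\zeta\log n$. By Lemma 1(c) and (d), the number of other errors is at most
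$$n^{\epsilon'/2}\Lambda+O(k/\log n)=o(k).$$
Mark all swaps of two good errors $i,j$. There are at least $k^2/4$ of them. By (2) and (3), the gain is at least $c_i+c_j-\frac{\epsilon'}2\log n>0$. The reversals out of any state at level $k-1$ thus have total rate at most $n^{\epsilon'/2}\Lambda^2\le n^{-\epsilon'}k^2$.

If $k>\zeta n/(4a)$, mark all swaps of two typical errors. There are again at least $k^2/4$. Each has gain at least $c\log n$ for a constant $c>0$, so the reversals have total rate at most $n^{2-c}=O(n^{-c}k^2)$. □

Put $\bar\kappa=\kappa+1/\log n$. For large $n$, (6) implies
$$\alpha-n^\eta\alpha^*\ge\tfrac15k^2-\bar\kappa^2.\tag{7}$$

### C. Proof of Theorem 1(a)

In this subsection $\mathbb E$ is expectation under $\bar\pi$. The Dirichlet form of the restricted chain is
$$\mathcal E(f)=\sum_{\{y,y'\}}\bar\pi(y)R(y,y')\big(f(y)-f(y')\big)^2.$$
We prove that $\operatorname{Var}f\le n^{O(1)}\mathcal E(f)$ for every $f$. This suffices, because the distance to $\bar\pi$ at time $t$ is at most $e^{-t\cdot\mathrm{gap}}/\sqrt{\min\bar\pi}$, and $\log(1/\min\bar\pi)=O(n\log n)$ by Lemma 1(a).

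For any set of marked moves, reversibility and the inequality $f(y)^2\le2f(y')^2+2(f(y)-f(y'))^2$ give
$$\mathbb E[f^2\alpha]\le2\,\mathbb E[f^2\alpha^*]+2\mathcal E(f).\tag{8}$$

*Step 1: states with many errors.* Let $\xi=\min\{I_+,1\}/4$ and $K=n^{1-2\xi}$. Apply Lemma 3 with $\epsilon'=\xi$, so that $\bar\kappa=o(K)$. By (7) and (8), $\mathbb E[f^2k^2]\le5\bar\kappa^2\,\mathbb Ef^2+10\mathcal E(f)$. Hence
$$\mathbb E[f^2\mathbf 1\{k>K\}]\le o(1)\,\mathbb Ef^2+O(\mathcal E(f)).\tag{9}$$

*Step 2: states with crowded errors.* Take $\delta$ and $T_\pm$ from Lemma 1(f), and then $L_0$ from Lemma 1(e). Set
$$L=L_0+1+\lceil2/\delta\rceil,\qquad r_s=4L\cdot2^{L-s}.$$
If $k(y)\le K$, let $U_s(y)$ consist of the errors $i$ that are not weak and satisfy $|S(y)\cap B(i,r_s)|\ge s$. If $k(y)>K$, let $U_s(y)$ be empty. Write $N_s=|U_s|$.

Fix $s$ with $L_0+2\le s\le L$, and a constant $\zeta>0$ with $2\beta\zeta\le\delta$. Suppose that $i\in U_s$ has at least $\zeta\log n$ neighbors in $S(y)$. These neighbors are within distance 2 of one another, and at most $L_0$ of them are weak. Hence $E(i,U_s)\ge\frac\zeta2\log n$. By Lemma 1(c), only $o(N_s)$ nodes of $U_s$ are of this kind.

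For each remaining $i\in U_s$, mark its swap with every $j\in T_{Y_i}$ that is neither an error nor adjacent to one. This excludes $O(K\log n)=o(|T_+|)$ choices of $j$, so
$$\alpha\ge\tfrac14|T_+|N_s.$$
The swap moves the error from $i$ to $j$, and its gain is $c_i(y)-c_j\ge2\delta\log n$.

Let $y'$ be the resulting state, so that $k(y')=k(y)$. The ball $B(i,r_s)$ still contains at least $s-1>L_0$ errors, and one of them, say $i'$, is not weak. Since $B(i',r_{s-1})\supset B(i,r_s)$, we have $i'\in U_{s-1}(y')$. Given $y'$, there are thus at most $N_{s-1}(y')(\log n)^{O(1)}$ choices for $i$, and
$$\alpha^*\le|T_+|N_{s-1}\,n^{-2\delta}(\log n)^{O(1)}.$$
Now (8) gives $\mathbb E[f^2N_s]\le n^{-\delta}\,\mathbb E[f^2N_{s-1}]+O(\mathcal E(f))$. Iterating from $N_{L_0+1}\le n$ yields $\mathbb E[f^2N_L]\le n^{-1}\mathbb Ef^2+O(\mathcal E(f))$.

Let $\mathcal G=\{k\le K,\ N_L=0\}$. Together with (9), we obtain
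$$\mathbb E[f^2\mathbf 1_{\mathcal G^c}]\le o(1)\,\mathbb Ef^2+O(\mathcal E(f)).\tag{10}$$
Taking $f=1$ shows that $\bar\pi(\mathcal G)\to1$.

*Step 3: paths between the remaining states.* A state in $\mathcal G$ has fewer than $L$ errors in every ball of radius $2L$. Otherwise one of these errors would not be weak and would belong to $U_L$. So, for distinct $x,z\in\mathcal G$, the graph induced on $\{i:x_i\ne z_i\}$ has components with fewer than $2L$ nodes.

Let $M$ be the number of components. The *type* of a component records how many of its nodes have $x_i=1$ and how many have $x_i=-1$. There are $O(1)$ types, and we let $M_h$ count the components of type $h$.

Order the components of each type uniformly at random, independently across types. Give the $u$th component of type $h$ the stamp $u/M_h$. List the components by stamp, breaking ties by type, and list the nodes component by component. Since $x$ and $z$ are balanced, the list has the same number $W$ of nodes of each sign. At step $t=1,\dots,W$, swap the $t$th listed node of each sign. This is a random path from $x$ to $z$.

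Fix $t$, put $\theta=t/W$, and let $\mathcal F$ be the family of components with stamp at most $\theta$. It is an initial segment of the list and has $\lfloor\theta M_h\rfloor$ components of type $h$. It therefore contains between $t-O(1)$ and $t$ nodes of each sign. After step $t$, the flipped nodes are those of $\mathcal F$ together with a set $Q$ of size $O(1)$.

Let $v$ be the current state and $v'=x+z-v$. Both are balanced and have $k\le2K$, so both lie in $\mathcal B$. In (1), the total contribution of a node or an edge is the same for the pair $(v,v')$ as for $(x,z)$. The only exceptions are edges inside the $O(1)$ components that meet $Q$. Hence
$$\bar\pi(x)\bar\pi(z)\le O(1)\,\bar\pi(v)\bar\pi(v').\tag{11}$$

With $H$ the binary entropy, $\log\binom Nu=NH(\theta)+O(\log n)$ whenever $0\le u\le N\le n$ and $u=\theta N+O(1)$. So each possible value of $\mathcal F$ has probability
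$$\prod_h\binom{M_h}{\lfloor\theta M_h\rfloor}^{-1}\le n^{O(1)}\binom M{|\mathcal F|}^{-1}.\tag{12}$$

The pair $(v,v')$ determines the components, and $(v,v',\mathcal F,Q)$ determines $(x,z)$. There are $n^{O(1)}$ choices of $(t,Q)$, and $\sum_{\mathcal F}\binom M{|\mathcal F|}^{-1}=M+1$. Multiplying (11) by (12) and summing over $v',\mathcal F,Q,t$ gives, for every $v$,
$$\sum_{x\ne z\in\mathcal G}\bar\pi(x)\bar\pi(z)\,\mathbb P(\text{the path visits }v)\le n^{O(1)}\bar\pi(v).$$
Paths have at most $n$ steps, and every swap has rate at least $n^{-O(1)}$ by Lemma 1(a). The Cauchy–Schwarz inequality along the paths now yields
$$\sum_{x,z\in\mathcal G}\bar\pi(x)\bar\pi(z)\big(f(x)-f(z)\big)^2\le n^{O(1)}\mathcal E(f).\tag{13}$$

Finally, subtract a constant from $f$ so that $\mathbb E[f\mathbf 1_{\mathcal G}]=0$. The left side of (13) becomes $2\bar\pi(\mathcal G)\mathbb E[f^2\mathbf 1_{\mathcal G}]$. Combining this with (10) gives $\operatorname{Var}f\le\mathbb Ef^2\le n^{O(1)}\mathcal E(f)$. □

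## IV. Exact Recovery by Swaps

We now determine how fast the chain removes errors.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ such that the following hold w.h.p., uniformly over starts with $-\tau+\epsilon\le\omega(y_0)\le1-\epsilon$.*

*(a) For $0<t\le e^n$,*
$$\frac1{t+4/(\epsilon n)}-1\ \le\ \mathbb E\,k(y_t)\ \le\ C\Big(\frac1t+n^{1-I_++\epsilon}\Big)+o(1).$$

*(b) If $I_+>1$, then for every fixed $t>0$, both $\mathbb P(y_t\ne Y)$ and $\Delta(y_0,t)$ converge to*
$$2\sum_{j\ge1}(-1)^{j-1}e^{-j^2t}.\tag{14}$$

**Remark 2.** *When $I_+>1$, running the chain from an uninformed start for any time $t_n\to\infty$ achieves exact recovery, whether or not (5) holds. The chain thus attains the threshold of [6] with no relaxation, warm start or annealing. The profile (14) is a rescaled tail of the Kolmogorov distribution. If (5) also holds, the mixing time is $\Theta(n^2)$ proposals, without cutoff.*

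*Proof of Theorem 2.* The number $k$ decreases at rate at most $k^2$. The generator applied to $1/(k+1)$ is therefore at most 1, and
$$\mathbb E\frac1{k(y_t)+1}\le t+\frac1{k(y_0)+1}.\tag{15}$$
Since $k(y_0)\ge\epsilon n/4$, Jensen's inequality gives the lower bound in (a).

For the upper bound it suffices to treat the restricted chain. Apply Lemma 3 with $\epsilon'=\epsilon$. Detailed balance on the marked moves gives
$$\bar\pi(k=j)\le4n^{-2\eta}\,\bar\pi(k=j-1)\qquad\text{for integers }j>\kappa.\tag{16}$$
Hence $\bar\pi(k\le\kappa)\to1$ and $\mathbb E_{\bar\pi}n^{\eta k}\le2n^{\eta\kappa}$.

Let $\nu_t$ be the law at time $t$, and put $u(t)=D(\nu_t\|\bar\pi)/\log n$. We claim that, for a constant $C_1$,
$$\mathbb E_{\nu_t}k\le C_1(u+\bar\kappa),\qquad u\le C_1(\mathbb E_{\nu_t}k+\bar\kappa).\tag{17}$$
The first bound is the inequality $\mathbb E_\nu g\le D(\nu\|\bar\pi)+\log\mathbb E_{\bar\pi}e^g$ with $g=\eta k\log n$. For the second, Lemma 1(a) gives $|\log(\bar\pi(y)/\bar\pi(Y))|=O(k(y)\log n)$. At most $n^{2\kappa}$ states have $k\le\kappa$, and they carry at least half the mass. So $\log(1/\bar\pi(Y))=O(\bar\kappa\log n)$. Now use $D(\nu\|\bar\pi)\le\mathbb E_\nu\log(1/\bar\pi)$.

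For neighboring states, write $F=\nu_t(y)R(y,y')$ and $F'=\nu_t(y')R(y',y)$. By reversibility,
$$-\frac d{dt}D(\nu_t\|\bar\pi)=\sum_{\{y,y'\}}(F-F')\log\frac F{F'}.$$
Each term is nonnegative. It is also at least $(F-\lambda F')\log\lambda$ for every $\lambda\ge1$, as one sees by separating the cases $F\ge\lambda F'$ and $F<\lambda F'$. Keep only the marked moves and take $\lambda=n^\eta$. Then (7) gives
$$-u'(t)\ge\eta\big(\tfrac15\mathbb E_{\nu_t}k^2-\bar\kappa^2\big).$$
By (17), there is a constant $c>0$ with $u'\le-cu^2$ whenever $u\ge5C_1\bar\kappa$. Since $u$ is nonincreasing, $u(t)\le\max\{5C_1\bar\kappa,1/(ct)\}$. The first bound in (17) completes (a).

For (b), decrease $\epsilon$ so that $\kappa\to0$. Then $\pi(Y)\to1$ by (16), so it suffices to consider $\mathbb P(y_t=Y)$. Consider the pure death process that jumps from $j$ to $j-1$ at rate $j^2$. From $N$, it reaches 0 at time $\sigma_N=\sum_{j\le N}Z_j/j^2$, where the $Z_j$ are independent standard exponentials. The partial fraction formula for sums of exponentials gives
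$$\mathbb P(\sigma_N>t)=2\sum_{j=1}^N(-1)^{j-1}\frac{(N!)^2}{(N-j)!(N+j)!}\,e^{-j^2t}.$$
Thus $\mathbb P(\sigma_\infty>t)$ equals (14), a classical identity (see [16]).

Since $k$ decreases at rate at most $k^2$, it can be coupled to stay at or above this process. As $k(y_0)\to\infty$,
$$\limsup\mathbb P(y_t=Y)\le\mathbb P(\sigma_\infty\le t).$$

Conversely, fix $s\in(0,t)$ and an integer $N$. By (a), $\mathbb P(k(y_s)>N)\le C/(sN)+o(1)$. Lemma 1(d) gives $\Lambda\to0$, and hence $\min_ic_i\to\infty$. At a state with $k\le N$, (2) and (3) show that all $k^2$ swaps removing two errors are accepted. The swaps creating two errors have total rate at most $e^{O(N)}\Lambda^2=o(1)$.

So, given $k(y_s)\le N$, the number $k$ agrees with the death process on $[s,t]$ with probability $1-o(1)$. Therefore
$$\liminf\mathbb P(y_t=Y)\ge\mathbb P(\sigma_\infty\le t-s)-\frac C{sN}.$$
Let $N\to\infty$ and then $s\to0$. □

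The upper bounds in this proof do not use $\omega(y_0)\le1-\epsilon$, so under (5) they cover all starts.

## V. Removing the Balanced Constraint

Now let the labels be i.i.d. uniform. The posterior on $\{\pm1\}^n$ is (1) multiplied by $\exp(-\frac\rho4(\sum_iy_i)^2)$, where $\rho=\log\frac{1-q}{1-p}\sim(a-b)\frac{\log n}n$. The *flip chain* proposes to flip each label at rate 1 and uses the Metropolis rule. Define
$$J'=(a+b)\log\frac ab-2(a-b),$$
which satisfies $0<J'<J$.

**Theorem 3.** *W.h.p., the flip chain mixes in polynomial time if*
$$2\max\{d_+,d_-\}>J\quad\text{and}\quad2\min\{d_+,d_-\}>J',\tag{18}$$
*and has $t_{\rm mix}\ge e^n$ if either inequality is strictly reversed.*

*Proof.* We may assume $|V_\pm|=n/2+O(\sqrt{n\log n})$. Let $k=|S(y)|$, $\omega=y^TY/n$ and $\mu=\sum_iy_i/n$. Add $-\rho Y_i\sum_{j\ne i}y_j$ to $c_i(y)$, so that correcting an error at $i$ has gain $c_i(y)$.

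The added term is $o(1)$ at $y=Y$, and it adds $2\rho k$ to the right side of (2). The proofs of Lemmas 1 and 2 apply, with (4) replaced by
$$c_i(y)=(g_{Y_i}+o(1))\log n,\qquad g_\pm=d_\pm+\tfrac12J\omega\pm\tfrac12J'\mu.$$

*Slow mixing.* If $2\max\{d_+,d_-\}<J$, then $g_+$ and $g_-$ are both negative at $y^\circ=-Y$. If $2d_+<J'$, then $g_+<0<g_-$ at $y^\circ=-\mathbf 1$. The case $2d_-<J'$ is symmetric.

In each case there is a small $c>0$ such that, within Hamming distance $2cn$ of $y^\circ$, flipping a typical node toward $y^\circ$ has gain $\Omega(\log n)$. On $[cn,2cn]$ this distance decreases at rate $\Omega(n)$ and increases at rate $o(n)$. By Lemma 2, the chain started at $y^\circ$ has $\omega<1/2$ until time $e^n$ with probability $1-o(1)$. Lemma 1(g) gives $t_{\rm mix}\ge e^n$.

*Fast mixing.* By symmetry, assume $2d_+>J$ and $2d_->J'$. We first prove the following analogue of (6) on the whole cube, for a constant $c>0$:
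$$\alpha\ge ck\,\mathbf 1\{k>\kappa\},\qquad\alpha^*\le n^{-2\eta}(k+1).\tag{19}$$

Let $\zeta'>0$ be a small constant. If $\kappa<k\le\zeta'n$, mark the flips of the good errors of Lemma 3. There are at least $k/2$, each with gain at least $c_i-\frac{\epsilon'}4\log n>0$. The reversals have total rate at most $n^{\epsilon'/4}\Lambda\le n^{-\epsilon'/2}k$.

If $k>\zeta'n$, let $u_\pm$ be the fraction of errors in $V_\pm$. Up to $o(1)$, we have $\omega=1-u_+-u_-$ and $\mu=u_--u_+$, so
$$g_+\ge d_+-\tfrac12J-o(1),\qquad g_-\ge d_--\tfrac12J'-\tfrac12Ju_+-o(1).$$
Choose $u_0\in(0,\zeta'/2)$ with $Ju_0<2d_--J'$. Mark the flips of the typical errors in $V_+$ if $u_+>u_0$, and of those in $V_-$ otherwise. This marks $\Omega(n)$ flips, each with gain $\Omega(\log n)$, and proves (19).

We now follow Section III-C. In Step 1, (8) and (19) give $\mathbb E[f^2k]=O(\bar\kappa\,\mathbb Ef^2+\mathcal E(f))$, which implies (9).

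In Step 2, take $\delta<\frac14\min\{\bar c_+,\bar c_-\}$ and mark the flip of $i$ itself. Its gain is at least $(\bar c_{Y_i}-2\delta-o(1))\log n\ge2\delta\log n$. The same bounds hold with $|T_+|$ replaced by 1, giving (10).

In Step 3, flip the listed nodes one at a time. The flipped set again consists of $\mathcal F$ and $O(1)$ further nodes, where $\theta$ is the last completed stamp, or 0 if there is none. The step number determines $\theta$, so (12) holds. Moreover,
$$\mu(v)=(1-\theta)\mu(x)+\theta\mu(z)+O(1/n),$$
and the same holds for $v'$ with $x$ and $z$ exchanged. By convexity, $\mu(v)^2+\mu(v')^2\le\mu(x)^2+\mu(z)^2+O(1/n)$. The new factor in the posterior thus changes the constant in (11) to $e^{O(\rho n)}=n^{O(1)}$. Inequality (13) and the polynomial spectral gap follow as before. □

## VI. Numerical Examples

Let $a=4$ and $b=1$, so that $J\approx4.16$ and $J'\approx0.93$. For the pair $\mathrm{Bern}(0.2)$, $\mathrm{Bern}(0.8)$ used in [6], we have $I_+=\frac12+\gamma\log\frac54$ and $\tau=0.4\gamma$. Exact recovery becomes possible at $\gamma\approx2.24$, while polynomial mixing begins at $\gamma=2.5$. Here $d_+=d_-$, and in that case (5) and (18) coincide.

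For asymmetric samples they differ. Every pair $d_+>d_->0$ arises from $P_0=\mathrm{Bern}(1/2)$ with a suitable Bernoulli $P_1$ and a suitable $\gamma$. Theorems 1 and 3 give the following mixing times.

| $(d_+,d_-)$ | Balanced model, swaps | Unconstrained model, flips |
|---|---|---|
| $(2.5,\ 1)$ | at least $e^n$ | polynomial |
| $(5,\ 0.4)$ | polynomial | at least $e^n$ |

Multiplying $a$, $b$ and $\gamma$ by 3 preserves these conclusions and makes $I_+>1$. Both separations therefore occur inside the exact recovery region.

## VII. Conclusion

The swap chain mixes in polynomial time when the samples carry more symmetrized divergence than the graph, and exponentially slowly when they carry less. From an uninformed start it attains the exact recovery threshold with order $n^2$ proposals. Unlike the recovery threshold, the mixing threshold depends on the balanced constraint.

We have not treated equality in (5) or (18), and we have not determined the polynomial exponent when $I_+\le1$. In that range, under (5), inequalities (15) and (16) show that mixing needs at least $n^{1+I_+-o(1)}$ proposals. We conjecture that this is the correct order.

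## References

[1] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[2] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *Electron. J. Probab.*, vol. 21, 2016.

[3] A. R. Asadi, E. Abbe, and S. Verdú, "Compressing data on graphs with clusters," in *IEEE ISIT*, 2017.

[4] A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, "Exact recovery in the data block model," arXiv:2602.05852, 2026.

[5] J. Gaudio and N. Joshi, "Exact community recovery under side information: Optimality of spectral algorithms," in *ICLR*, 2025.

[6] J. Sima, F. Zhao, and S.-L. Huang, "Exact recovery in the balanced stochastic block model with side information," in *IEEE ITW*, 2021.

[7] M. Jerrum and G. B. Sorkin, "The Metropolis algorithm for graph bisection," *Discrete Appl. Math.*, vol. 82, 1998.

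[8] T. Carson and R. Impagliazzo, "Hill-climbing finds random planted bisections," in *ACM-SIAM SODA*, 2001.

[9] B. Zhuo and C. Gao, "Mixing time of Metropolis-Hastings for Bayesian community detection," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *IEEE FOCS*, 2024.

[11] A. S. Bandeira, A. El Alaoui, and A. Rödder, "Mixing of Glauber dynamics on high overlap Gibbs measures," arXiv:2607.06813, 2026.

[12] V. Paliy and Y. Sohn, "Rapid mixing within a phase for Ising models," arXiv:2610.23777, 2026.

[13] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, no. 6, 1989.

[14] B. Morris and A. Sinclair, "Random walks on truncated cubes and sampling 0-1 knapsack solutions," *SIAM J. Comput.*, vol. 34, no. 1, 2004.

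[15] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, no. 1, 2015.

[16] P. Biane, J. Pitman, and M. Yor, "Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions," *Bull. Amer. Math. Soc.*, vol. 38, 2001.
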